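# The price of unknown smoothness in nonparametric regression with unbounded data

Claude

*Autonomous unpublished manuscript*

## Summary

A regression function on $\mathbb R^d$ is to be estimated in the $L_2$ norm of the design measure. Its smoothness is either $p$ or $q>p$, and the design has a bounded moment of order $\beta>2q$. For bounded regression functions, not knowing the smoothness costs essentially nothing. We show that this fails if the regression function is required to be bounded only near the origin. For $d\ge2$, $q>1$ and every such $\beta$ there are designs, depending on the sample size $n$, for which each of the two smoothness classes has minimax error of order $1/n$, while the error for their union is larger by a power of $n$. If in addition $q\le2\max\{p,1\}$, we determine the largest possible loss up to a constant; for $p\ge1$ it is $n^{2(q-p)/(\beta+2q)}$. For $q\le1$ the loss is at most a squared logarithm. For $d\ge2$ and $q>1$ we also find the exact moment order from which on, for all $p<q$, Stone's rates for the two classes imply the slower of these rates for their union.

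*Key words and phrases:* Regression, unbounded design, adaptation, minimax lower bound, rate of convergence.

## 1 Introduction

Suppose that we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ with values in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the distribution of $X$, called the design, and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. An estimate $m_n$ of $m$ is judged by its excess mean squared prediction error,
$$\|m_n-m\|_\mu^2=\int|m_n(x)-m(x)|^2\mu(dx).$$
For a class $\mathcal F$ of functions, the minimax error under the design $\mu$ is
$$\mathcal E_n(\mathcal F,\mu)=\inf_{m_n}\sup\mathbf E\|m_n-m\|_\mu^2 .$$
The supremum runs over all distributions of $(X,Y)$ with $X\sim\mu$, $m\in\mathcal F$ and $\mathrm{Var}\{Y|X\}\le1$. The estimates may depend on $\mathcal F$ and on $\mu$. The usual classes are defined by the following smoothness condition.

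**Definition 1.** *Let $s,C>0$ and $j=\lceil s\rceil-1$. A function on $\mathbb R^d$ is $(s,C)$-smooth if it is $j$ times continuously differentiable and each partial derivative $g$ of order $j$ satisfies $|g(x)-g(z)|\le C\|x-z\|^{s-j}$ for all $x,z$.*

Stone (1982) identified
$$r_n(s)=n^{-2s/(2s+d)}$$
as the optimal rate for $(s,C)$-smooth functions under a regular design on a cube. Kohler, Krzyżak and Walk (2009) extended this to unbounded designs. For $s\le1$ and bounded $m$, their kernel estimate has error of order $r_n(s)$ whenever $\|X\|$ has a moment of order greater than $2s$, and they showed that a moment of order less than $2s$ is not enough. Unbounded designs are also studied in Kohler, Krzyżak and Walk (2006), Kohler (2014) and Zhao and Lai (2021). Recently Zamolodtchikov (2026) obtained adaptive estimates for bounded $m$ and $s\le1$, allowing also for covariate shift.

The theorem of Kohler, Krzyżak and Walk (2009) assumes that $m$ is bounded, which on an unbounded domain excludes even linear functions. Their estimate also uses the value of $s$. As long as the first restriction is kept, the second is harmless. Indeed, if all functions in two classes $\mathcal F$ and $\mathcal G$ are bounded by $L$ in absolute value, then for every design
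$$\mathcal E_{2n}(\mathcal F\cup\mathcal G,\mu)\le\max\{\mathcal E_n(\mathcal F,\mu),\mathcal E_n(\mathcal G,\mu)\}+\frac{2(L^2+1)}{n}.\tag{1}$$
This is linear aggregation as in Nemirovski (2000); we recall the proof in Section 5. Results of this kind support the general view that adaptation to smoothness is free under $L_2$ loss. See Barron, Birgé and Massart (1999) and Chapter 7 of Györfi et al. (2002).

In this article we show that the two restrictions are linked. Without the bound on $m$, the union of two smoothness classes can be harder than either class by a power of $n$, and no fixed moment condition on $X$ prevents this. For example, in dimension $d\ge2$ and for any $\beta>4$, there is for each large $n$ a five-point design with $\mathbf E\|X\|^\beta\le1$ and the following property. Among functions bounded near the origin, those with smoothness $1$ can be estimated with error of order $1/n$, and so can those with smoothness $2$. Yet the minimax error for the union is of order $n^{2/(\beta+4)}/n$. We prove that no design with this moment bound produces a loss of larger order. We also show that the effect can occur when every known smoothness up to the larger one admits Stone's rate, and we determine the moment orders for which this is possible.

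The closest earlier lower bounds concern linear functionals, such as the value of $m$ at a point. There Lepski (1990) and Brown and Low (1996) found a logarithmic price of adaptation. Cai and Low (2004, 2005) showed that the difficulty of a union of convex classes is governed by a modulus of continuity between the classes. Our two-point argument uses their idea of comparing a function from one class with a function from the other. What is new is a design which makes this comparison decide the global error, together with a matching upper bound valid for all designs. Audibert (2009) proved lower bounds for aggregating a specially chosen finite dictionary when $Y$ has heavy tails. Our lower bounds concern standard smoothness classes and hold for normal errors.

We use the following notation. We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The unit vectors of $\mathbb R^d$ are $e_1,\dots,e_d$, the $i$-th coordinate of $x$ is $x^{(i)}$, and $\Delta_z$ is the point mass at $z$. For a number or function $\varphi$ we put $\varphi\mathcal F=\{\varphi f:f\in\mathcal F\}$. We fix an infinitely differentiable $\chi:\mathbb R^d\to[0,1]$ which equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$, and set $\chi_R(x)=\chi(x/R)$. The letters $c,c_0,c_1,\dots$ denote positive constants that may depend on the fixed parameters, but not on $n$, $\mu$ or $m$. The value of $c$ may change from line to line.

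Section 2 contains the results, and Sections 3 to 5 contain the proofs.

## 2 Main results

We replace the global bound on $m$ by a local one:
$$\mathcal F_s=\{m:\ m\text{ is }(s,1)\text{-smooth and }|m(x)|\le1\text{ for }\|x\|\le1\}.$$
Throughout, $0<p<q$, $\beta>2q$ and $M\ge1$ are fixed, and $n\ge2$. Let $\mathcal M_\beta$ be the set of designs with $\int\|x\|^\beta\mu(dx)\le M$. We compare the minimax error for $\mathcal F_p\cup\mathcal F_q$ with
$$\mathcal E_n^*(\mu)=\max\{\mathcal E_n(\mathcal F_p,\mu),\ \mathcal E_n(\mathcal F_q,\mu)\},$$
the error that can be guaranteed when the smoothness is known. Put
$$\bar p=\max\{p,1\},\qquad \kappa(\alpha)=2\Big(\frac\beta\alpha+\frac{2q}{q-p}\Big)^{-1}\quad(\alpha>0).$$

**Theorem 1.** *For every $d\ge1$ and every $\mu\in\mathcal M_\beta$,*
$$\mathcal E_n(\mathcal F_p\cup\mathcal F_q,\mu)\le c\,\mathcal E_n^*(\mu)\cdot\begin{cases}1&\text{if }q<1,\\(\log n)^2&\text{if }q=1,\\ n^{\kappa(q-\bar p)}&\text{if }q>1.\end{cases}$$

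Our main result is that the power of $n$ is really needed. In contrast to (1), doubling the sample does not remove it.

**Theorem 2.** *Let $d\ge2$ and $q>1$, and set $\alpha=\min\{q-\bar p,\,q/2\}$.*

*(a) For every sufficiently large $n$ there is a design $\mu_n\in\mathcal M_\beta$, supported on $\lceil q\rceil+3$ points, such that*
$$\mathcal E_n^*(\mu_n)\le\frac{c_1}{n}\qquad\text{and}\qquad\mathcal E_{2n}(\mathcal F_p\cup\mathcal F_q,\mu_n)\ge c_2\,\frac{n^{\kappa(\alpha)}}{n}.$$

*(b) For every $\varepsilon>0$ there is a single design $\mu\in\mathcal M_\beta$ such that*
$$\mathcal E_{2n}(\mathcal F_p\cup\mathcal F_q,\mu)\ge n^{\kappa(\alpha)-\varepsilon}\,\mathcal E_n^*(\mu)\qquad\text{for infinitely many }n.$$

Under these designs every estimate misses the minimax error by a power of $n$ on at least one of the two classes, even though it may use the design. So for $d\ge2$ the union can be polynomially harder than both classes if and only if $q>1$. The exponents in Theorems 1 and 2 agree when $q\le2\bar p$, which gives the following.

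**Corollary 1.** *If $d\ge2$ and $1<q\le2\bar p$, then*
$$\sup_{\mu\in\mathcal M_\beta}\frac{\mathcal E_n(\mathcal F_p\cup\mathcal F_q,\mu)}{\mathcal E_n^*(\mu)}$$
*lies between two constant multiples of $n^{\kappa(q-\bar p)}$. For $p\ge1$ the exponent is $2(q-p)/(\beta+2q)$.*

One may ask only for Stone's rates instead of the best rates for the given design. Then a sufficiently high moment does help. The critical order is
$$\beta^*(q)=2q+\frac{8q^3}{d(2q+d)}.$$

**Theorem 3.** *(a) Let $d\ge1$ and $\beta\ge\beta^*(q)$, and let $p\in(0,q)$ be arbitrary. If $\mu\in\mathcal M_\beta$, $n$ and $K\ge1$ satisfy $\mathcal E_n(\mathcal F_s,\mu)\le Kr_n(s)$ for $s=p$ and $s=q$, then*
$$\mathcal E_{2n}(\mathcal F_p\cup\mathcal F_q,\mu)\le cK\,r_n(p).$$

*(b) Let $d\ge2$, $q>1$ and $2q<\beta<\beta^*(q)$. Then there are $p\in(1,q)$, $\varepsilon>0$ and designs $\mu_n\in\mathcal M_\beta$ such that, for all sufficiently large $n$,*
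$$\mathcal E_n(\mathcal F_s,\mu_n)\le c(s)\,r_n(s)\quad\text{for every }s\in(0,q],$$
*but*
$$\mathcal E_{2n}(\mathcal F_p\cup\mathcal F_q,\mu_n)\ge n^\varepsilon r_n(p).$$

The designs in (b) spread at least half of their mass uniformly over a fixed cube. By Stone's lower bound, $r_n(s)$ is therefore the true minimax rate for each known $s\le q$.

**Remark 1.** The designs in Theorem 3(b) have to depend on $n$. Suppose that a fixed $\mu$ satisfies $\mathcal E_n(\mathcal F_q,\mu)=O(r_n(q))$, and let $t_j$ be the least $t\ge1$ with $\mu\{\|x\|>t\}\le2^{-j}$. For small $c$, the two functions $\pm c(\|x\|-t_j)_+^q$ belong to $\mathcal F_q$. For $n=2^j$ they agree on the whole sample with probability at least $1/4$. Hence
$$(t_{j+1}-t_j)^{2q}\,2^{-j}=O(r_{2^j}(q)).$$
It follows that $\|X\|$ has all moments of order below $2q(2q+d)/d$. This number exceeds $\beta^*(q)$, so part (a) applies with a suitable $M$.

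**Remark 2.** We do not determine the exact loss for $q>2\bar p$ or for $d=1$, $q>1$, nor whether the logarithm at $q=1$ is needed. Remark 3 below gives a polynomial lower bound for $d=1$ when an integer lies strictly between $p$ and $q$. It also shows that neither atoms nor rapid growth of $m$ are essential.

## 3 Proof of Theorem 1

Fix $\mu\in\mathcal M_\beta$, omit it from the notation, and write $\mathcal U=\mathcal F_p\cup\mathcal F_q$. We start with some elementary facts.

If $m\in\mathcal F_s$, its Taylor polynomial at the origin is bounded by a constant on the unit ball, and so has bounded coefficients. Taylor's formula gives
$$|D^jm(x)|\le c(1+\|x\|)^{s-j}\qquad(0\le j<s),\tag{2}$$
where $D^j$ is any partial derivative of order $j$. In particular $\|m\|_\mu\le c$ on $\mathcal U$.

Let $R\ge1$. By (2), the function $R^{-s}m(Rx)\chi(x)$ is $(s,c)$-smooth, and its derivatives of order less than $s$ are bounded by $c$. It is therefore $(s',c)$-smooth for each $0<s'\le s$. Scaling back,
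$$\chi_R\mathcal F_s\subseteq cR^{s-s'}\mathcal F_{s'},\qquad(1-\chi_R)\mathcal F_s\subseteq c\,\mathcal F_s.\tag{3}$$

Multiplying the responses by $1/A$, by $\chi_R(X_i)$ or by $1-\chi_R(X_i)$ does not increase their conditional variance when $A\ge1$. Thus
$$\mathcal E_n(A\mathcal F)\le A^2\mathcal E_n(\mathcal F),\qquad\mathcal E_n(\mathcal U)\le2\mathcal E_n(\chi_R\mathcal U)+2\mathcal E_n((1-\chi_R)\mathcal U).\tag{4}$$
Finally, testing between the constants $\pm n^{-1/2}$ under standard normal errors shows that
$$\mathcal E_n(\mathcal F_s)\ge c/n.\tag{5}$$

The first lemma treats the tail of the design. Few observations fall there, so the fine structure of a function in $\mathcal F_p$ cannot be detected, and an estimate built for $\mathcal F_q$ can be used.

**Lemma 1.** *If $R\ge1$ and $N\ge\max\{1,MnR^{-\beta}\}$, then*
$$\mathcal E_n((1-\chi_R)\mathcal U)\le cN^{(q-p)/q}\,\mathcal E_n(\mathcal F_q)+ce^{-N/3}.$$

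**Proof.** Put $b=N^{-1/(2q)}$ and $A=c_3b^{p-q}$, with $c_3\ge2$ sufficiently large. We claim that every $g\in(1-\chi_R)\mathcal U$ can be written as
$$g=A(f+u),\qquad f\in\mathcal F_q,\qquad|u(x)|\le N^{-1/2}1_{\{\|x\|>R\}}.\tag{6}$$

If $g\in(1-\chi_R)\mathcal F_q$, this follows from (3) with $u=0$. Otherwise $g$ is $(p,c)$-smooth. Take an infinitely differentiable kernel $H$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil q\rceil$. Let $g_b$ be the convolution of $g$ with $b^{-d}H(\cdot/b)$. Both $g$ and $g_b$ vanish for $\|x\|\le R$. Subtracting a Taylor polynomial of $g$ inside the convolution gives
$$|g-g_b|\le cb^p,\qquad|D^jg_b|\le cb^{p-j}\quad(j\ge p).$$

Let $j=\lceil q\rceil-1$, and consider an increment of $D^jg_b$ over a distance $t$. For $t\le b$ it is at most $cb^{p-j-1}t$. For $t>b$ it is at most $cb^{p-j}$ if $j\ge p$, and at most $ct^{p-j}$ if $j<p$. In each case it is at most $cb^{p-q}t^{q-j}$. So (6) holds with $f=g_b/A$ and $u=(g-g_b)/A$.

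Choose an estimate with maximal error at most $2\mathcal E_n(\mathcal F_q)$ on $\mathcal F_q$. By (2) we may truncate it at $\pm c(1+\|x\|)^q$. Denote by $T(y)$ the function it produces from the points $X_1,\dots,X_n$ and a response vector $y\in\mathbb R^n$.

Given data with regression function $g$, let $W=(Y_1,\dots,Y_n)/A$. Let $Z$ be an independent vector of $n$ independent centered normal variables with variance $1/4$, and define
$$f_n=\mathbf E_Z\,T(W+Z).$$
For the analysis put $v=(u(X_1),\dots,u(X_n))$ and $W'=W-v$. Shifting the normal distribution gives
$$f_n-f=\mathbf E_Z\Big\{\big(T(W'+Z)-f\big)\,e^{4\langle v,Z\rangle-2\|v\|^2}\Big\}.$$
By the Cauchy–Schwarz inequality, used as in Brown and Low (1996),
$$\|f_n-f\|_\mu^2\le e^{4\|v\|^2}\,\mathbf E_Z\|T(W'+Z)-f\|_\mu^2.\tag{7}$$

Let $G$ be the event that at most $2N$ of the $X_i$ have norm greater than $R$. The expected number of such points is at most $N$, so $\mathbf P(G^c)\le e^{-N/3}$ by Chernoff's bound. On $G$ we have $\|v\|^2\le2$. The pairs $(X_i,W_i'+Z_i)$ are independent and identically distributed, with regression function $f\in\mathcal F_q$ and conditional variance at most $1/2$. Hence (7) yields
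$$\mathbf E\{\|f_n-f\|_\mu^2\,1_G\}\le2e^8\mathcal E_n(\mathcal F_q).$$

Moreover $\|u\|_\mu^2\le MR^{-\beta}/N\le1/n$ and $\|g\|_\mu\le c$. The estimate $Af_n1_G$ thus has error at most $cA^2(\mathcal E_n(\mathcal F_q)+1/n)+ce^{-N/3}$. Now use (5) and $A^2=c_3^2N^{(q-p)/q}$. $\square$

The second lemma deals with smoothness below one. It uses a bandwidth determined by the design points, in the spirit of Guerre (2000).

**Lemma 2.** *Let $p<1$ and $r=q\wedge1$. If $q\ne1$, then $\mathcal E_n(\mathcal F_p\cup\mathcal F_r)\le c\,\mathcal E_n^*$. If $q=1$, the same holds with an additional factor $(\log n)^2$.*

**Proof.** Let $B(x,t)$ be the number of $i$ with $\|X_i-x\|\le t$, and set
$$h(x)=\min\big\{1+\|x\|,\ \min\{t>0:t^{2p}B(x,t)\ge1\}\big\}.$$
If $h(x)<1+\|x\|$, estimate $m(x)$ by the average of the $Y_i$ with $\|X_i-x\|\le h(x)$. Otherwise estimate it by zero. For $m\in\mathcal F_p\cup\mathcal F_r$, the conditional variance is at most $h(x)^{2p}$, and the conditional bias is at most $c\max\{h(x)^p,h(x)^r\}$. Therefore $\mathcal E_n(\mathcal F_p\cup\mathcal F_r)\le c(I_1+I_2)$, where
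$$I_1=\mathbf E\int_{\{h\le1\}}h^{2p}\,d\mu,\qquad I_2=\mathbf E\int_{\{h>1\}}h^{2r}\,d\mu.$$

We bound both terms by Bayes risks under standard normal errors. For a dyadic cube $Q$ with side length $l_Q$, let $0\le\psi_Q\le1$ equal one on $Q$ and vanish outside the concentric cube $3Q$. We take all $\psi_Q$ to be translates and dilates of one infinitely differentiable function. Let $\xi_Q$ be independent symmetric signs, independent of the design points and the errors. Let $Q(x)$ be the dyadic cube containing $x$ with
$$\frac{h(x)}{16\sqrt d}<l_{Q(x)}\le\frac{h(x)}{8\sqrt d}.$$
It depends only on $x$ and the design points, and $3Q(x)$ lies within distance $h(x)/4$ of $x$.

Any sum of terms $\xi_Q\psi_Q$ over cubes of one side length $l$ is bounded by $c$ and has Lipschitz constant at most $c/l$. We combine this with
$$\sum_{l\in\{2^j:\,j\in\mathbb Z\}}l^s\min\{1,t/l\}\le ct^s\qquad(0<s<1,\ t>0).\tag{8}$$

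*Bound on $I_1$.* By (8), the random function $m=c_4\sum_{l_Q\le1}\xi_Ql_Q^p\psi_Q$ lies in $\mathcal F_p$ if $c_4$ is small. Fix the design points and an $x$ with $h(x)\le1$, and reveal all signs except that of $Q=Q(x)$. The two remaining values of $m(x)$ differ by $2c_4l_Q^p$. The two mean vectors of the responses have squared distance at most
$$4c_4^2\,l_Q^{2p}\,B(x,h(x)/4)\le4c_4^2.$$
So every estimate of $m(x)$ has conditional Bayes risk at least $ch(x)^{2p}$. Integrating gives $I_1\le c\,\mathcal E_n(\mathcal F_p)$.

*Bound on $I_2$.* Now let $m=c_4\sum\xi_Ql_Q^r\psi_Q$. The sum runs over the cubes with $l_Q>1/(16\sqrt d)$ that contain a point $x$ with $1+\|x\|\ge8\sqrt d\,l_Q$. Every $z\in3Q$ then satisfies $1+\|z\|\ge6\sqrt d\,l_Q$. So the sum is locally finite, and it is bounded by a constant on the unit ball.

If $q\ne1$, then $m\in\mathcal F_q$ for small $c_4$. For $q<1$ this follows from (8). For $q>1$, the terms with side length $l$ form a $(q,cl^{1-q})$-smooth function, and these constants are summable.

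If $h(x)>1$, then $Q(x)$ occurs in the sum, and no design point is at distance less than $h(x)$ from $x$. The data then carry no information on $\xi_{Q(x)}$, so the conditional Bayes risk at $x$ is at least $ch(x)^{2r}$. Thus $I_2\le c\,\mathcal E_n(\mathcal F_q)$.

If $q=1$, keep only the cubes with $l_Q\le t_n=n^{1/(\beta-2)}$. There are at most $c\log n$ side lengths, so after division by $\log n$ we have $m\in\mathcal F_1$ for small $c_4$. The part of $I_2$ with $1+\|x\|\le t_n$ is therefore at most $c(\log n)^2\mathcal E_n(\mathcal F_1)$. The remaining part is at most $t_n^{2-\beta}\int(1+\|x\|)^\beta\mu(dx)\le c/n$, which is covered by (5). $\square$

For $q\le1$, Theorem 1 is Lemma 2. Let $q>1$. By (3), the class $\chi_R\mathcal U$ is contained in $cR^{q-p}\mathcal F_p$ if $p\ge1$, and in $cR^{q-1}(\mathcal F_p\cup\mathcal F_1)$ if $p<1$. By (4) and Lemma 2 we get in both cases
$$\mathcal E_n(\chi_R\mathcal U)\le cR^{2(q-\bar p)}\mathcal E_n^*.$$
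Write $\kappa=\kappa(q-\bar p)$. Define $R$ by $R^{2(q-\bar p)}=n^\kappa$, and put $N=MnR^{-\beta}$. By the definition of $\kappa$ we have $N=Mn^{\kappa q/(q-p)}$. Lemma 1 and (5) now give
$$\mathcal E_n((1-\chi_R)\mathcal U)\le cn^\kappa\mathcal E_n^*,$$
and (4) completes the proof. $\square$

## 4 Proof of Theorem 2

The design consists of a small, nearly collinear cluster far from the origin, together with a rare point beside it. For low smoothness, the value at the rare point is predicted by the value at the cluster. For high smoothness, one also needs the slope transversal to the cluster. This slope can be read off from the one cluster point that lies slightly off the line. But a rough function can imitate a steep slope by a small bump at that point.

Let $d\ge2$, $q>1$ and $k=\lceil q\rceil$. The construction has parameters
$$R\ge1,\qquad0<b\le1,\qquad0<2\delta\le\ell\le R.$$
Put $a=4Re_1$ and
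$$z_i=a+ibe_1\quad(i=1,\dots,k),\qquad z_0=a+\delta e_2,\qquad z_*=a+\ell e_2.$$
The point $a$ itself receives no mass. Define
$$\nu=w\sum_{i=0}^k\Delta_{z_i}+\frac1n\Delta_{z_*},\qquad w=c_0R^{-\beta},\qquad c_0=\frac1{2(k+2)(k+4)^\beta},$$
and assume that $N=nw\ge8\log n$. All atoms have norm between $4R$ and $(k+4)R$, and $1/n\le w$. Hence
$$\nu(\mathbb R^d)\le\int\|x\|^\beta\nu(dx)\le\tfrac12.\tag{9}$$

**Lemma 3.** *Let $\mu$ be a design that coincides with $\nu$ on the shell $\{R<\|x\|<(k+7)R\}$.*

*(a) We have*
$$\mathcal E_{2n}(\mathcal F_p\cup\mathcal F_q,\mu)\ge\frac cn\min\Big\{\ell R^{q-1},\ \frac\ell\delta\,b^p\Big\}^2.$$

*(b) For $0<s\le q$ there is an estimate with $\mathbf E\int|m_n-m|^2d\nu\le c(1+U_s^2)/n$ for all $m\in\mathcal F_s$, where*
$$U_s=R^s(\ell/R)^{s\wedge1}.$$

*(c) For $1<s\le q$ the same holds with $U_s$ replaced by*
$$V_s=R^s(\ell/R)^{s\wedge2}+\frac\ell\delta\big(b^s+N^{-1/2}\big).$$

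*The constants do not depend on $R,b,\delta,\ell$.*

**Proof.** (a) Let $S=c_5\min\{R^{q-1},b^p/\delta\}$ and
$$f(x)=S\delta\,\chi\Big(\frac{3(x-z_0)}b\Big),\qquad g(x)=Sx^{(2)}\chi\Big(\frac{x-a}R\Big).$$
Both functions vanish outside the shell, in particular on the unit ball. By scaling, $f$ is $(p,cS\delta b^{-p})$-smooth and $g$ is $(q,cSR^{1-q})$-smooth. So $f\in\mathcal F_p$ and $g\in\mathcal F_q$ if $c_5$ is small.

Both functions vanish at $z_1,\dots,z_k$, and both equal $S\delta$ at $z_0$. Hence they agree $\mu$-almost everywhere outside $z_*$, whereas
$$g(z_*)-f(z_*)\ge S(\ell-\delta)\ge S\ell/2.$$

Take standard normal errors. With probability $(1-1/n)^{2n}\ge1/16$, none of the $2n$ design points equals $z_*$. On this event the data have the same distribution under $f$ and $g$. For any estimate, the sum of the two expected errors is therefore at least
$$\frac1{16}\cdot\frac1n\cdot\frac12\Big(\frac{S\ell}2\Big)^2.$$

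(b) By Chernoff's bound, with probability at least $1-(k+1)/n$ each of $z_0,\dots,z_k$ is observed at least $N/2$ times. If this fails, estimate $m$ by zero. By (2) and (9) this contributes at most $c/n$.

Otherwise estimate $m(z_i)$ by the average $\bar Y_i$ of the responses at $z_i$. Given the design points, $\bar Y_i$ is unbiased and has variance at most $2/N$. So each $z_i$ contributes at most $2w/N=2/n$.

At $z_*$, which has mass $1/n$, use $\bar Y_0$. The bias is at most $\ell^s$ if $s\le1$. By (2) it is at most $c\ell R^{s-1}$ if $s>1$. In both cases it is at most $cU_s$.

(c) Change only the estimate at $z_*$, to
$$\widehat Y+\frac\ell\delta(\bar Y_0-\widehat Y),\qquad\text{where}\quad\widehat Y=\sum_{i=1}^k(-1)^{i-1}\binom ki\bar Y_i.$$
Its conditional variance is at most $c(\ell/\delta)^2/N$. A difference of order $k$ annihilates the Taylor polynomial of $m$ at $a$, so the conditional mean of $\widehat Y$ is within $cb^s$ of $m(a)$.

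By the mean value theorem,
$$m(z_*)-m(a)-\frac\ell\delta\big(m(z_0)-m(a)\big)=\ell\Big(\frac{\partial m}{\partial x^{(2)}}(y)-\frac{\partial m}{\partial x^{(2)}}(y')\Big)$$
for two points $y,y'$ on the segment from $a$ to $z_*$. The right side has absolute value at most $\ell^s$ if $s\le2$. By (2) its absolute value is at most $c\ell^2R^{s-2}$ if $s>2$. The conditional mean squared error at $z_*$ is thus at most $cV_s^2$. $\square$

**Proof of part (a).** Put $A=n^{\kappa(\alpha)/2}$ and $\tau=q-\alpha=\max\{p,1,q/2\}$. Choose
$$R=A^{1/\alpha},\qquad b=A^{-1/(q-p)},\qquad\ell=R^{1-\tau},\qquad\delta=\ell b^q.$$
The definition of $\kappa(\alpha)$ gives $R^\beta b^{-2q}=n$, so $N=c_0b^{-2q}$. All requirements of the construction hold for large $n$. Let $\mu_n=\nu+(1-\nu(\mathbb R^d))\Delta_0$, which lies in $\mathcal M_\beta$ by (9).

Since $\tau(p\wedge1)\ge p$ and $\tau(q\wedge2)\ge q$, we have
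$$U_p=R^{p-\tau(p\wedge1)}\le1,\qquad V_q=R^{q-\tau(q\wedge2)}+1+c_0^{-1/2}\le c.$$
Averaging the responses at the origin estimates $m(0)$ with error at most $c/n$. So Lemma 3(b) and (c) give $\mathcal E_n^*(\mu_n)\le c/n$. On the other hand,
$$\ell R^{q-1}=R^\alpha=A\qquad\text{and}\qquad\frac\ell\delta\,b^p=b^{p-q}=A.$$
Lemma 3(a) gives the lower bound $cA^2/n$. $\square$

**Proof of part (b).** Choose $\beta'>\beta$ so close to $\beta$ that the exponent $\kappa'$, defined like $\kappa(\alpha)$ but with $\beta'$, exceeds $\kappa(\alpha)-\varepsilon$. Let $\nu_j$ and $R_j$ be the measure and radius from part (a), with $\beta'$ in place of $\beta$ and with sample size $n_j$. By (9),
$$\int(1+\|x\|)^\beta\nu_j(dx)\le cR_j^{\beta-\beta'}.$$
Starting from $n_0=2$, we can therefore choose increasing $n_j\ge2^j$ inductively so that:

- $\int(1+\|x\|)^\beta\nu_j(dx)\le2^{-j}/n_{j-1}$;
- $R_j\ge(k+7)R_{j-1}$ for $j\ge2$;
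- every atom of $\nu_1,\dots,\nu_{j-1}$ has mass at least $8(\log n_j)/n_j$.

Let $\mu$ be $\sum_j\nu_j$, with the remaining mass placed at the origin. Then $\mu\in\mathcal M_\beta$, and $\mu$ coincides with $\nu_j$ on the $j$-th shell. For $n=n_j$, Lemma 3(a) gives
$$\mathcal E_{2n}(\mathcal F_p\cup\mathcal F_q,\mu)\ge cn^{\kappa'-1}.$$

If the smoothness is known, the atoms of $\nu_j$ contribute at most $c/n$, as in part (a). The origin and the earlier atoms contribute at most $c/n$ each when we average their responses. At all later atoms we estimate $m$ by zero; by (2) this costs at most $c/n$ in total. Hence $\mathcal E_n^*(\mu)\le cj/n\le c(\log n)/n$, and the assertion follows. $\square$

**Remark 3.** The construction has three simple variants.

(i) *Designs with densities.* In Theorem 2(a), replace each atom by a uniform distribution on a ball of radius $\eta$, and let $\eta\to0$ with $n$ fixed. The classes are equicontinuous on bounded sets, so the bounds in Lemma 3(b) and (c) change by $o(1)$. If no observation falls near $z_*$, the two distributions in Lemma 3(a) have total variation distance $o(1)$. So $\mu_n$ can be chosen to have a density, although not one bounded uniformly in $n$.

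(ii) *Slow growth.* Let $p\le1<q\le2$ and $0<\eta\le q$, and add to both classes the condition $|m(x)|\le(1+\|x\|)^\eta$. Take $a=4R^{q/\eta}e_1$ and $w=c_0R^{-\beta q/\eta}$. The functions $f$ and $g$ satisfy the new condition for small $c_5$. For these $p$ and $q$, the bias bounds do not depend on the position of $a$. So Theorem 2(a) holds with $\beta q/\eta$ in place of $\beta$ in the exponent. Thus (1) fails once any polynomial growth is allowed.

(iii) *Dimension one.* Suppose that $j=\lceil q\rceil-1>p$. With $a=4R$, put mass $w$ at each of $a,a+b,\dots,a+jb$, mass $1/n$ at $a+1$, and the rest at the origin. Choose $R$ and $b$ so that $R^\beta b^{-2j}=n$ and $R^{q-j}=b^{p-j}$. For $s\in\{p,q\}$, extrapolation from the cluster with degree $\lceil s\rceil-1$ has weights of order $b^{1-\lceil s\rceil}$. It therefore has bounded bias and variance, and $\mathcal E_n^*\le c/n$. Now apply the argument of Lemma 3(a) to
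$$S(x-a)^j\chi\Big(\frac{x-a}{jb}\Big)\quad\text{and}\quad S(x-a)^j\chi\Big(\frac{x-a}R\Big),\qquad S=cR^{q-j}.$$
The error for the union is at least $cR^{2(q-j)}/n$, which is again larger by a power of $n$.

## 5 Proof of Theorem 3

We first recall why (1) holds. From the first $n$ observations compute two nearly minimax estimates, one for each class, and truncate them at $\pm L$. Choose an orthonormal basis of their span in $L_2(\mu)$. For each of the at most two basis functions $\phi$, estimate $\int m\phi\,d\mu$ by
$$\frac1n\sum_{i=n+1}^{2n}Y_i\phi(X_i).$$
Given the first half of the sample, this is unbiased and has variance at most $(L^2+1)/n$. The projection of $m$ onto the span is at least as close to $m$ as either estimate. This proves (1).

Put $t(s)=d/(2(2s+d))$, so that $r_n(s)=n^{2t(s)}/n$. The function $t$ is convex and decreasing, with $|t'(s)|=d/(2s+d)^2$. A direct calculation shows that
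$$\beta\ge\beta^*(q)\iff\frac{\beta d}{2q}+\frac{2qd}{2q+d}\ge2q+d\iff\beta\,\frac{t(q)}q+2q|t'(q)|\ge1.\tag{10}$$

**Proof of part (a).** Let $\mathcal U=\mathcal F_p\cup\mathcal F_q$, and choose
$$R=n^{t(p)/q},\qquad N=Mn^{2qd/((2p+d)(2q+d))}.$$
By (2), the functions in $\chi_R\mathcal U$ are bounded by $cR^q$, and $R^{2q}/n=r_n(p)$. So (1), (3) and (4) give
$$\mathcal E_{2n}(\chi_R\mathcal U,\mu)\le c\,\mathcal E_n^*(\mu)+cR^{2q}/n\le cKr_n(p).$$

The condition $N\ge MnR^{-\beta}$ is equivalent to
$$\frac{\beta d}{2q}+\frac{2qd}{2q+d}\ge2p+d,$$
which follows from (10). Furthermore $(N/M)^{(q-p)/q}=r_n(p)/r_n(q)$. Hence Lemma 1 yields
$$\mathcal E_{2n}((1-\chi_R)\mathcal U,\mu)\le\mathcal E_n((1-\chi_R)\mathcal U,\mu)\le cKr_n(p).$$
The two bounds and (4) prove the assertion. $\square$

**Proof of part (b).** By (10) there are $\rho>t(q)/q$ and $\gamma>|t'(q)|$ with $\beta\rho+2q\gamma\le1$. For $s_0\in(1,q)$ put $\lambda=\rho s_0-t(s_0)$. As $s_0\to q$, we have $\lambda\to\rho q-t(q)>0$ and $s_0\wedge2\to q\wedge2>1$. We can therefore fix $s_0$ such that
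$$\lambda>0,\qquad\gamma>|t'(s_0)|,\qquad\rho q-\lambda(s_0\wedge2)\le t(q).\tag{11}$$

Use the measure $\nu$ from Section 4 with
$$R=n^\rho,\qquad b=n^{-\gamma},\qquad\ell=Rn^{-\lambda},\qquad\ell/\delta=n^{t(s_0)+\gamma s_0}.$$
Here $N=c_0n^{1-\beta\rho}\ge c_0b^{-2q}$, so the requirements of the construction hold for large $n$. Obtain $\mu_n$ by distributing the remaining mass uniformly on $[0,1/(2\sqrt d)]^d$. By (9), $\mu_n\in\mathcal M_\beta$.

*Known smoothness.* Let $0<s\le q$. On the cube we have $|m|\le1$. Divide it into $\lceil n^{1/(2s+d)}\rceil^d$ equal cubes. Estimate the projection of $m$ onto the piecewise polynomials of degree less than $s$ by empirical coefficients, as in the proof of (1). The squared bias and the variance are both at most $cr_n(s)$.

By Lemma 3 it remains to bound $U_s$ or $V_s$ by $cn^{t(s)}$.

- If $1\le s\le s_0$, then $U_s=n^{\rho s-\lambda}\le n^{t(s_0)}\le n^{t(s)}$.
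- If $s<1$, then $U_s=\ell^s\le\max\{1,U_1\}\le n^{t(s_0)}\le n^{t(s)}$.
- If $s_0<s\le q$, then $N^{-1/2}\le cb^s$. By (11) and the convexity of $t$,
$$V_s\le n^{\rho q-\lambda(s_0\wedge2)}+cn^{t(s_0)-\gamma(s-s_0)}\le cn^{t(s)}.$$

Thus $\mathcal E_n(\mathcal F_s,\mu_n)\le c(s)r_n(s)$ for every $s\in(0,q]$.

*Unknown smoothness.* For $p<s_0$,
$$\ell R^{q-1}=n^{t(s_0)+\rho(q-s_0)},\qquad\frac\ell\delta\,b^p=n^{t(s_0)+\gamma(s_0-p)}.$$
Since $\rho(q-s_0)>0$ and $\gamma>|t'(s_0)|$, both exponents exceed $t(p)$ when $p\in(1,s_0)$ is close enough to $s_0$. Fix such a $p$, and let $\varepsilon>0$ be the smaller of the two excesses. Lemma 3(a) gives
$$\mathcal E_{2n}(\mathcal F_p\cup\mathcal F_q,\mu_n)\ge cn^{2\varepsilon}r_n(p),$$
which is at least $n^\varepsilon r_n(p)$ for large $n$. $\square$

## References

[1] Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, **37**, 1591–1646.

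[2] Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, **113**, 301–413.

[3] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, **24**, 2524–2535.

[4] Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, **32**, 552–576.

[5] Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Annals of Statistics*, **33**, 2311–2343.

[6] Guerre, E. (2000). Design adaptive nearest neighbor regression estimation. *Journal of Multivariate Analysis*, **75**, 219–244.

[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[8] Kohler, M. (2014). Optimal global rates of convergence for noiseless regression estimation problems with adaptively chosen design. *Journal of Multivariate Analysis*, **132**, 197–208.

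[9] Kohler, M., Krzyżak, A. and Walk, H. (2006). Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data. *Journal of Multivariate Analysis*, **97**, 311–323.

[10] Kohler, M., Krzyżak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference*, **139**, 1286–1296.

[11] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, **35**, 454–466.

[12] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*, Lecture Notes in Mathematics **1738**. Springer, Berlin.

[13] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040–1053.

[14] Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

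[15] Zhao, P. and Lai, L. (2021). Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Transactions on Information Theory*, **67**, 3155–3182.
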